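\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\Lang{\mathcal L}
\def\cl{\operatorname{cl}}
\def\wt{\operatorname{wt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform hypothesis testing for graph-constrained sources: undecidability and lower bounds on the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko showed that two disjoint families of stationary ergodic processes, each closed and closed under ergodic decomposition, can be told apart by a uniformly consistent test. The theorem gives no sample size. We show that it cannot be made effective, even for hypotheses with a simple finite description. The null hypothesis is i.i.d.\ tossing of a coin of bias $p$. Under the alternative, three fixed coins of distinct rational biases are tossed in the order given by an unknown stationary path in a known finite graph. For $p$ strictly between the extreme biases, we prove that the sets of $p$ for which a uniformly consistent test exists are, as the graph varies, exactly the effectively open sets. The necessary sample size is always an upper semicomputable function of $p$, and it can exceed any such function while being finite on the same set. In particular, it is undecidable whether a fair coin can be tested against a given graph, and when it can, no computable function of the size of the graph bounds the sample size. With two coins in place of three the problem is decidable.
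\end{abstract}

\section{Introduction}
We observe a binary sample $X_1,\dots,X_n$ and ask whether it comes from independent tosses of a coin of known bias $p$. The alternative is described by a finite directed graph $G$ that carries a coin on each edge. A path in $G$ is chosen according to an unknown stationary law, and then the coins along the path are tossed independently. Denote by $\beta_p$ the null distribution, and by $H(G)$ the family of ergodic processes that can arise under the alternative.

Ryabko \cite{Ryabko:14} gave a sufficient condition and a necessary condition for two families of stationary ergodic processes to admit a test with finite-sample guarantees. His argument is by compactness and does not say how long the sample must be. One may hope that, at least for hypotheses with a finite description, the conditions can be checked and the sample size can be bounded in terms of that description. The families $H(G)$ are a natural place to start. They differ from the Markov examples of \cite{Ryabko:14} in that the states are hidden and their law is left free. Moreover, for these families both of Ryabko's conditions reduce to $\beta_p\notin H(G)$. We show that the hope fails already here.

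{\bf Consistency and sample size.}
A test is {\em uniformly consistent} if its largest probability of error, over all distributions in the two hypotheses, tends to zero as $n$ grows. Let $N_G(p)$ be the least $n$ at which some test of $\beta_p$ against $H(G)$ keeps this probability below $1/3$. It turns out that $N_G(p)$ is finite exactly when a uniformly consistent test exists. Tests are not required to be computable, so all our lower bounds are statistical.

\noindent{\bf The results.}
Call a function $N$ with values in $\N\cup\{\infty\}$ {\em upper semicomputable} if an algorithm can list, for each $n$, rational open intervals whose union is $\{p:N(p)\le n\}$. Our main result says that this property is the only limit on how large $N_G$ can be and on where it can be infinite.

\noindent{\bf Theorem.}
Fix rational biases $q_0<q_1<q_2$, and let $p$ range over $(q_0,q_2)$. For every $G$ the function $N_G$ is upper semicomputable. Conversely, from any upper semicomputable $N$ one can compute a graph $G$ that uses only these three coins, such that $N_G(p)\ge N(p)$ for all $p$, and $N_G(p)$ is finite whenever $N(p)$ is.

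Thus no algorithm decides whether the fair coin can be uniformly tested against $H(G)$, and on the graphs for which it can, the worst-case sample size outgrows every computable function of the number of edges. There is also a graph against which every computable bias can be tested, although $99\%$ of all biases cannot. The statements about the fair coin remain true if the alternative is restricted to processes in which the frequency of ones is at least $3/5$. With two coins, testability is decidable and does not depend on $p\in(q_0,q_2)$.

\noindent{\bf Prior work.}
The problem of characterizing the testable hypotheses about ergodic processes is discussed in \cite[Chapter~5]{Ryabko:19}; see also \cite{Nobel:06} for almost sure consistency, and \cite{Yao:26} for relations between the notions. Criteria for testability in terms of convex hulls go back to Kraft and Le Cam \cite{Kraft:55} and were recently obtained in full generality \cite{Larsson:26}. Such criteria concern existence only. Our result shows that no exact criterion can be checked by an algorithm on the class considered here.

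On either side of this class the problem is tractable. If $G$ has one vertex, the alternative is an arbitrarily varying source, and testing is governed by the convex hull of its one-letter distributions \cite{Fu:98,Brandao:20}. If instead the path is a known Markov chain, the alternative is a hidden Markov chain. Kiefer and Sistla \cite{Kiefer:16} decide in polynomial time whether two such chains are distinguishable, and compute a sufficient sample size.

The closest earlier result that we know is due to Fijalkow, Kiefer and Shirmohammadi \cite{FKS:20}: it is undecidable whether a labelled Markov decision process, started from a given distribution, can be controlled so as to reproduce the output of a given labelled Markov chain. In their reduction the random transitions of the decision process simulate a probabilistic automaton, and the target chain is absorbing. In our setting no transition probabilities are prescribed, the noise is memoryless, and the target is i.i.d. We also go beyond undecidability, by determining all possible sets of testable biases in $(q_0,q_2)$ and bounding the sample size from below on them.

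Theorems in which computability is the only obstruction are familiar from multidimensional symbolic dynamics \cite{Hochman:10,Chazottes:12}, and they suggested the form of our statement. Here there is only one dimension, and the computation is carried by the ambiguity about which coins produced a given word. The proof borrows the standard reduction of reachability to bipartite matching \cite{Chandra:84}.

\section{Preliminaries}\label{s:prel}
Let $A=\{0,1\}$ and $\N=\{1,2,\dots\}$. We write $\S$ for the set of stationary distributions on $A^\infty$, $\E$ for the ergodic ones, and $\beta_p$ for the i.i.d.\ distribution with $\beta_p(X_1=1)=p$. For a word or a set of words $T$ of length $n$, $\rho(T)$ is its probability under the law of $X_{1..n}=(X_1,\dots,X_n)$. Put
$$
\|\rho-\rho'\|_n=\max_{T\subset A^n}|\rho(T)-\rho'(T)|.
$$

List the non-empty words as $B_1,B_2,\dots$ in order of length, so that $|B_i|\le i$. Let $\nu(X_{1..n},B)$ be the fraction of the $n-|B|+1$ windows of the sample that equal $B$, or $0$ if $|B|>n$. As in \cite{Ryabko:14}, the {\bf distributional distance} and its empirical version are
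$$
d(\rho,\rho')=\sum_{i\ge1}2^{-i}|\rho(B_i)-\rho'(B_i)|,\qquad
\hat d(X_{1..n},\rho)=\sum_{i\ge1}2^{-i}|\nu(X_{1..n},B_i)-\rho(B_i)|.
$$
Distances to sets are infima, and $\cl$ denotes closure in the compact space $(\S,d)$. The {\bf ergodic decomposition} $W_\rho$ of $\rho\in\S$ is the unique probability measure on $\E$ whose mixture is $\rho$; see \cite{Gray:88}.

A {\bf test} maps samples to $\{0,1\}$, and it errs under $\rho\in H_i$ when its value is $1-i$. The {\bf sample complexity} $n(H_0,H_1)$ is the least $n\in\N$ for which some $T\subset A^n$ satisfies
$$
\sup_{\rho\in H_0}\rho(T)<1/3,\qquad \sup_{\rho\in H_1}\rho(A^n\setminus T)<1/3.
$$
Here and below $\min\emptyset=\infty$. If a uniformly consistent test exists, then $n(H_0,H_1)$ is finite.

A {\bf coin graph} $G$ is a finite strongly connected directed graph with at least one edge, whose edges are labelled by rational numbers in $[0,1]$. Loops and parallel edges are allowed. The {\em output} of a random path $e_1,e_2,\dots$ is the process whose letters are independent given the path, the $t$th letter being $1$ with probability equal to the label of $e_t$. Let $\S(G)$ be the set of output distributions of stationary random paths. The output distribution is an affine continuous function of the law of the path, so $\S(G)$ is convex and compact. Define
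$$
H(G)=\S(G)\cap\E,\qquad N_G(p)=n(\{\beta_p\},H(G)).
$$
We call $p$ {\bf testable against} $G$ if there is a uniformly consistent test of $\{\beta_p\}$ against $H(G)$.

Let $I$ be an open interval with rational endpoints. A subset of $I$ is {\bf effectively open} if it is the union of a family of rational open intervals listed by an algorithm. A function $N:I\to\N\cup\{\infty\}$ is {\bf upper semicomputable} if an algorithm lists triples $(a,b,n)$, with $a<b$ rational and $n\in\N$, such that
$$
N(p)=\min\{n:\ (a,b,n)\text{ is listed and }a<p<b\}\qquad(p\in I).
$$
The lists may be finite or empty. A set of words is {\em regular} if a finite automaton recognizes it.

\section{Main results}\label{s:main}
We first record that the families $H(G)$ satisfy the sufficient condition of \cite{Ryabko:14}, and that the test proposed there has exponentially small error on them. For the hypotheses below, that test, $\phi_{H_0,H_1}$, answers $0$ if $\hat d(X_{1..n},H_0)<\hat d(X_{1..n},H_1)$ and $1$ otherwise.

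\begin{proposition}[upper bound]\label{th:upper}
Let $G$ be a coin graph with $v$ vertices. Then $\cl H(G)=\S(G)$, and $W_\rho(H(G))=1$ for all $\rho\in\S(G)$. A number $p\in[0,1]$ is testable against $G$ if and only if $\beta_p\notin\S(G)$. In that case $\Delta=d(\beta_p,H(G))$ is positive, and the test $\phi_{\{\beta_p\},H(G)}$ errs with probability at most $\exp(-n\Delta^2/128)$ whenever $n\ge\max\{8(v+2)/\Delta,\ 128/\Delta^2\}$.
\end{proposition}

\begin{theorem}[lower bound]\label{th:main}
Let $0\le q_0<q_1<q_2\le1$ be rational and let $I=(q_0,q_2)$. For every coin graph $G$, the function $N_G$ is upper semicomputable on $I$. Conversely, given an algorithm for an upper semicomputable $N:I\to\N\cup\{\infty\}$, one can compute a coin graph $G$ with labels in $\{q_0,q_1,q_2\}$ such that, for every $p\in I$,
\begin{itemize}
\item[(a)] $p$ is testable against $G$ if and only if $N(p)<\infty$;
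\item[(b)] for every $n\in\N$ with $n\le N(p)$, some $\rho\in\S(G)$ has $\|\rho-\beta_p\|_n\le1/16$.
\end{itemize}
In particular, $N_G\ge N$ on $I$, and the two functions are finite on the same set.
\end{theorem}

Since (b) bounds the total variation distance, the lower bound applies to randomized tests too. Both statements are proved in Section~\ref{s:proofs}.

\section{Examples}\label{s:ex}
In the three corollaries below the labels $q_0<q_1<q_2$ are fixed, with $q_0<1/2<q_2$, and all graphs use only these labels. One may take $0,\frac12,1$, or just as well $0.49,\ 0.5,\ 0.51$.

\begin{corollary}[the fair coin]\label{th:fair}
It is undecidable whether $1/2$ is testable against a given $G$. The largest finite value of $N_G(1/2)$, over graphs with at most $s$ edges, eventually exceeds every computable function of $s$.
\end{corollary}
\begin{proof}
Given a Turing machine, apply Theorem~\ref{th:main} to the constant function $N$ equal to its running time on the blank tape. Then $1/2$ is testable if and only if the machine halts, and $N_G(1/2)$ is at least the running time.

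Let $s(m)$ be a computable increasing bound on the number of edges obtained from binary machines with $m$ states. For $s(m)\le s<s(m+1)$, the largest finite value in question is at least the longest finite running time of such a machine. For any increasing computable $F$, this time exceeds $F(s(m+1))\ge F(s)$ for all large $m$ \cite{Rado:62}.
\end{proof}

\begin{corollary}[testable sets]\label{th:sets}
A subset of $I$ is the set of all $p\in I$ testable against some one graph if and only if it is effectively open. In particular, for every $\epsilon>0$ there is a graph against which all computable $p\in I$ are testable, while the testable $p\in I$ have Lebesgue measure at most $\epsilon$.
\end{corollary}
\begin{proof}
The set $\{N_G<\infty\}$ is effectively open, and it is the testable set by Proposition~\ref{th:upper}. Conversely, take $N=1$ on the given set and $N=\infty$ elsewhere.

For the last claim, use the classical effective cover of the computable reals. We may assume that $\epsilon$ is rational. For $e=0,1,\dots$, ask the $e$th program for a rational approximation with accuracy $\epsilon2^{-e-3}$. If it answers, list the intersection of $I$ with the open interval of radius $\epsilon2^{-e-2}$ around the answer.
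\end{proof}

By comparison, suppose that the path is required to be a Markov chain of a fixed order. Equality of two hidden Markov processes is determined by words of bounded length \cite{Paz:71}, so the set of $p$ for which $\beta_p$ is an output is then semialgebraic, that is, a finite union of points and intervals.

A coin of bias $\frac12+\epsilon$ can be told from a fair one with $O(\epsilon^{-2})$ tosses. Against one fixed graph, the dependence on $\epsilon$ can be worse than any prescribed computable rate.

\begin{corollary}[rates]\label{th:rates}
For every non-decreasing computable $F:\N\to\N$ there is a graph $G$ such that $F(j)\le N_G(p)<\infty$ for all $j\in\N$ and all $p\in I$ with $0<|p-\frac12|\le1/j$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to the function given by the triples $(\frac12+\frac1{j+1},\,2,\,F(j))$ and $(-1,\,\frac12-\frac1{j+1},\,F(j))$, $j\in\N$.
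\end{proof}

By Proposition~\ref{th:upper}, the hard graphs of Corollary~\ref{th:fair} have extremely small $\Delta$. Removing from the alternative everything near the null does not help, however. Let
$$
H^+(G)=\{\rho\in H(G):\ \rho(X_1=1)\ge3/5\}.
$$
Each process in this family is at distance at least $3/40$ from $\beta_{1/2}$, and is eventually distinguished from it by counting ones. The next statement combines our construction with the mixing idea of \cite[Proposition~1]{Ryabko:14}.

\begin{proposition}\label{th:padded}
For graphs with labels in $\{0,\frac12,1\}$, it is undecidable whether there is a uniformly consistent test of $\{\beta_{1/2}\}$ against $H^+(G)$. On the graphs for which there is one, $n(\{\beta_{1/2}\},H^+(G))$ is not bounded by any computable function of the number of edges.
\end{proposition}

Finally, the number of coins in Theorem~\ref{th:main} cannot be reduced.

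\begin{proposition}\label{th:two}
If all labels of $G$ lie in $\{q_0,q_2\}$, where $q_0<q_2$, then either every $p\in(q_0,q_2)$ is testable against $G$ or none is, and it is decidable which case holds.
\end{proposition}

\section{Proofs}\label{s:proofs}
The proof of Theorem~\ref{th:main} rests on four lemmas. The first contains two routine reductions. The second turns the question whether $\beta_p\in\S(G)$ into a sequence of fractional covering problems on discrete cubes. The third places a computation in these cubes. The fourth uses it to make the covering problems equivalent to a prescribed sequence of inequalities in $p$. All the constructions are effective.

\begin{lemma}\label{th:routine}
Let $G$ be a coin graph.
\begin{itemize}
\item[(i)] Let $Y$ be the output of a random path in $G$, not necessarily stationary, and let $X$ have law $\beta_p$. If $P(X_t\ne Y_t)\le\delta$ for all $t$, then some $\rho\in\S(G)$ has $\|\rho-\beta_p\|_n\le n\delta$ for all $n$.
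\item[(ii)] Let $\tau(s)=q_0+(q_2-q_0)s$, where $0\le q_0<q_2\le1$ are rational, and let $G'$ be obtained by applying $\tau$ to all labels. There is an injective map $Q:\S\to\S$ that does not increase any of the distances $\|\cdot\|_n$, and satisfies $Q\S(G)=\S(G')$ and $Q\beta_p=\beta_{\tau(p)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Average the laws of the first $s$ shifts of the path, and take a weak limit point as $s\to\infty$. This is a stationary law; let $\rho$ be its output. For $T\subset A^n$, the number $\rho(T)$ is a limit of averages of the numbers $P(Y_{t+1..t+n}\in T)$, each of which is within $n\delta$ of $\beta_p(T)$.

(ii) Let $Q$ replace each letter $x$, independently, by a toss of a coin of bias $\tau(x)$. It acts on laws of $n$ letters by the $n$th tensor power of an invertible stochastic matrix, and it turns a coin of bias $s$ into one of bias $\tau(s)$.
\end{proof}

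We now work with the labels $0,q,1$, where $0<q<1$ is rational, and write $*$ for the label $q$. A {\em pattern} is a word $c$ over $\{0,1,*\}$. Its {\em completions} are the binary words $u$ obtained by filling in the stars, and we write $u\in c$. Let $\wt(u)$ be the number of ones in $u$. Put $\#=1^80$; two distinct occurrences of this word cannot overlap. A binary word, possibly empty, is {\em free} if it does not contain $\#$.

A set $\Lang$ of patterns is {\em admissible} if it is regular, contains $0^j$ for all $j\ge0$, and has only free completions. Let $D_j$ be the set of free words of length $j$ that do not themselves belong to $\Lang$. For $r>0$, say that the length $j$ is {\em $r$-covered} if the patterns $c\in\Lang$ of length $j$ can be given weights $\lambda_c\ge0$ such that
\begin{equation}\label{eq:cover}
\sum_{c\,\ni\,u}\lambda_c=r^{\wt(u)}\qquad\text{for every free word $u$ of length $j$.}
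\end{equation}
This is always possible when $D_j$ is empty. For $0<p<1$ put
$$
r(p)=\frac{p(1-q)}{q(1-p)}.
$$

\begin{lemma}[from covers to processes]\label{th:cover}
From an admissible $\Lang$ one can construct a coin graph $G$ with labels in $\{0,q,1\}$, in which every pattern of $\Lang$ labels a path, such that the following hold for all $0<p<1$.
\begin{itemize}
\item[(i)] If $\beta_p\in\S(G)$, then every length is $r(p)$-covered.
\item[(ii)] Let $\delta$ be the sum of $j\beta_p(D_j)$ over the lengths $j$ that are not $r(p)$-covered. Then some $\rho\in\S(G)$ has $\|\rho-\beta_p\|_n\le n\delta$ for all $n$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a nondeterministic automaton without empty moves that recognizes $\Lang\#$. We may assume that it has a single initial state, with no incoming edges, and a single final state, with no outgoing edges, and that every state lies on an accepting path. Merge the initial and the final state into a vertex $o$. The resulting graph $G$ is strongly connected, and the labels of its first-return loops at $o$ are exactly the words $c\#$ with $c\in\Lang$.

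Let $P_c$ be the law of the word obtained by tossing the coins of $c$, and put $\beta_q(c)=\sum_{u\in c}\beta_q(u)$. For $u\in c$ of length $j$,
$$
P_c(u)=\frac{\beta_q(u)}{\beta_q(c)},
$$
while for every $u$ of length $j$,
$$
\beta_p(u)=\Big(\frac{1-p}{1-q}\Big)^j r(p)^{\wt(u)}\beta_q(u).
$$
Hence $j$ is $r(p)$-covered if and only if there are $a_c\ge0$, for $c\in\Lang$ of length $j$, such that
\begin{equation}\label{eq:mix}
\beta_p(u)=\sum_c a_cP_c(u)\qquad\text{for every free word $u$ of length $j$.}
\end{equation}

(i) Every finite path is part of a concatenation of first-return loops. Any output of such a concatenation has the form $u_1\#u_2\#\cdots$ with all $u_i$ free, and contains no occurrences of $\#$ besides those displayed. So a path of nine edges outputs $\#$ surely if it ends at $o$, and never otherwise.

Take a stationary path with output $\beta_p$. Let $b_c$ be the probability that it is at $o$ after nine steps and then follows a first-return loop labelled $c\#$. For free $u$, the preceding observation gives
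$$
\beta_p(\#)^2\beta_p(u)=\beta_p(\#u\#)=\sum_{c\in\Lang,\ |c|=|u|}b_cP_c(u),
$$
which is (\ref{eq:mix}).

(ii) For covered lengths choose $a_c$ as in (\ref{eq:mix}). For the other lengths use all free binary words as patterns, with $a_u=\beta_p(u)$, whether or not they belong to $\Lang$. Then (\ref{eq:mix}) holds at every length.

Cut a sequence with law $\beta_p$ after each occurrence of $\#$. The pieces are i.i.d., and a piece equals $u\#$, with $u$ free, with probability $\beta_p(u)\beta_p(\#)$. Summing (\ref{eq:mix}) over all free $u$ therefore shows that the numbers $a_c\beta_p(\#)$ add up to one. Draw $c_1,c_2,\dots$ independently with these probabilities, and toss the coins of $c_1\#c_2\#\cdots$. By (\ref{eq:mix}), the resulting sequence $X$ has law $\beta_p$.

Now replace each $c_i\notin\Lang$ by the all-zero word of the same length, and keep the other tosses. The new sequence $Y$ is the output of a random path in $G$. If $X_t\ne Y_t$, then $t$ lies inside an occurrence in $X$ of a word from $D_j$, for some uncovered $j$. This has probability at most $\delta$, and Lemma~\ref{th:routine}(i) applies.
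\end{proof}

In the next two lemmas, $U_k$ and $V_k$, $k\ge2$, are positive integers whose binary expansions can be computed from $k$ in space $O(k)$.

\begin{lemma}[a computation in the cube]\label{th:net}
There are an integer $g\ge2$ and a directed graph, with disjoint sets of {\em low} and {\em high} nodes, that has the following properties.
\begin{itemize}
\item[(i)] Every node is a binary word of length $gk$ for some $k\ge2$, called its {\em level}. Every arc joins two nodes of the same level that differ in exactly one bit.
\item[(ii)] Each level $k$ has one distinguished node, its {\em root}, which has no incoming arcs. Exactly $U_k$ low nodes and $V_k$ high nodes are reachable from it.
\item[(iii)] The sets of nodes, roots, low nodes and high nodes are regular. So is the set of arcs, if an arc is written as its tail with the changing bit marked.
\end{itemize}
\end{lemma}
\begin{proof}
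With a large enough tape alphabet, there is a deterministic one-tape Turing machine that behaves as follows. It starts at the left end of $k$ blank cells, of which the first and the last are marked, and never leaves these cells. It moves its head at every step and never re-enters its initial state. It computes $U_k$ and $V_k$. Then, counting down, it enters a state $s_-$ exactly $U_k$ times and another state $s_+$ exactly $V_k$ times, and halts. Since it halts, no configuration is repeated.

A configuration is a word of length $k$ over a finite alphabet $\Sigma$, in which exactly one letter carries the head and the state. A step rewrites two adjacent letters by one of finitely many rules. Encode a letter by $g$ bits: its indicator vector in $\{0,1\}^\Sigma$, followed by one flag for each rule, with all flags zero.

Replace each possible step by a chain of one-bit changes. First raise the flag of the rule in the left one of the two cells. Then change, from left to right, the indicator bits that have to be changed. Finally lower the flag. The nodes are the codes of configurations and the intermediate words of these chains, and the arcs are the one-bit changes. An intermediate word determines the rule and its position, and hence the configuration before the step. So different chains share no intermediate word, and reachability between configurations is unchanged.

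The roots are the codes of the initial configurations. The low and the high nodes are the codes of configurations in the states $s_-$ and $s_+$, respectively. This gives (i) and (ii). Every node, and every marked arc, consists of one of finitely many two-cell words with codes of headless letters on both sides. This gives (iii), the conditions for roots and for low and high nodes being plainly regular.
\end{proof}

\begin{lemma}[prescribing the inequalities]\label{th:gadget}
There is an admissible $\Lang$, containing $1^j$ for all $j$, with the following properties. Consider, for $r>0$ and $k\ge2$, the inequality
\begin{equation}\label{eq:ineq}
U_k/r+V_k\,r\ \ge\ k.
\end{equation}
\begin{itemize}
\item[(i)] The set $D_j$ is empty unless $j=8L$ with $L\in\N$, and $\beta_p(D_{8L})\le2^{-L}$ for all $p$.
\item[(ii)] If (\ref{eq:ineq}) holds for all $k$ with $2\le k\le L$, then $8L$ is $r$-covered.
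\item[(iii)] If every length is $r$-covered, then (\ref{eq:ineq}) holds for all $k\ge2$.
\end{itemize}
\end{lemma}

Informally, a cover has to move one unit of weight from the root to the low and high nodes, which can absorb $1/(kr)$ and $r/k$ each. To make the transport independent of $r$, we represent the nodes by words with equally many ones. Moving weight between two such words also puts some on a word with one more $1$ and a word with one fewer. We spread this side effect thinly, by representing each bit as a parity of many bits.

\begin{proof}
{\em Ports and links.} Take the graph of Lemma~\ref{th:net}. For a node $x$, let $x^+$ and $x^-$ be obtained by appending one bit to $x$ so as to make the number of ones even and odd, respectively. The {\em ports} are the words $x^+$ for all nodes $x$, and the words $x^-$ for all nodes except the roots. The {\em links} are the pairs $\{x^+,y^-\}$ for all arcs $x\to y$, and the pairs $\{x^+,x^-\}$ for all nodes $x$ except the roots. The two ports of a link differ in exactly one bit. Ports of level $k$ have length $m=gk+1$.

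\smallskip
{\em Codewords.} A {\em shape} of level $k$ is a sequence $(J_1,\dots,J_m)$ of positive integers; let $L$ be its sum. View a word of length $8L$ as an array with $8$ rows and $L$ columns, read column by column, and divide the columns into consecutive groups of sizes $J_1,\dots,J_m$. The word is a {\em codeword} of this shape for the port $w=w_1\dots w_m$ if:
\begin{itemize}
\item row 1 is zero, and row 2 has ones exactly in the first columns of the groups;
\item in each column, rows 3 and 4 hold $01$ or $10$, and the number of columns of group $i$ that hold $10$ is congruent to $w_i$ modulo $2$;
\item within each group, row 5 has exactly one $1$ and row 6 has exactly one $0$;
\item row 7 has exactly one $1$ and row 8 has exactly one $0$, and each of these lies in the first column of one of the $k$ groups numbered $g,2g,\dots,kg$.
\end{itemize}
A codeword determines its shape and its port. For a given shape, all ports have the same number $M>0$ of codewords, and all codewords have the same number $h$ of ones.

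\smallskip
{\em The language.} Let $\Lang$ consist of the following patterns.
\begin{enumerate}
\item All free binary words that are not codewords.
\item {\em Squares.} Take a link whose ports differ in bit $i$, and a codeword of either port. Put stars in rows 3 and 4 of one column of group $i$.
\item {\em Leaks.} In any codeword, replace by a star one $1$ of row 5, or one $0$ of row 6.
\item {\em Exits.} In a codeword of $z^+$, replace by a star the $1$ of row 7 if $z$ is low, or the $0$ of row 8 if $z$ is high.
\end{enumerate}
Because of row 1, the completions of starred patterns have no run of eight ones, so they are free. Neither $0^j$ nor $1^j$ is a codeword. A finite automaton reading the columns can check the four conditions above, counting groups modulo $g$, and can pass the bits $w_i$ to the automata of Lemma~\ref{th:net}(iii). In a starred pattern it guesses the replaced entries. Thus the set of codewords and the set $\Lang$ are regular, and $\Lang$ is admissible.

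The set $D_j$ consists of the codewords of length $j$. Rows 3 and 4 give $\beta_p(D_{8L})\le(2p(1-p))^L\le2^{-L}$, which proves (i).

Call a completion of a starred pattern {\em spare} if it is not a codeword. Spare words belong to $\Lang$ and have $h-1$ or $h+1$ ones. Row 2 is never starred, so starred patterns of different shapes have no common completion. Within a shape, a spare word shows which condition it violates, and we have the following facts.
\begin{itemize}
\item[(S)] A square has four completions: one codeword of each port of its link, and two spare words, which belong to no other starred pattern. If the ports differ in bit $i$, then each codeword of either port lies in exactly $J_i$ squares of that link.
\item[(L)] A leak in group $i$ has two completions, a codeword and a spare word. The spare word has $h-1$ ones for row 5 and $h+1$ ones for row 6. It lies in exactly $J_i$ starred patterns, all of them leaks in the same row and group from codewords of the same port.
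\item[(E)] An exit has two completions, a codeword of $z^+$ and a spare word. The spare word has $h-1$ ones if $z$ is low and $h+1$ ones if $z$ is high. It lies in exactly $k$ starred patterns, all of them exits from codewords of $z^+$.
\end{itemize}

{\em Proof of (ii).} Fix a shape with $L$ columns. Its level $k$ is at most $L$, so (\ref{eq:ineq}) holds. It suffices to weight the starred patterns of this shape so that every codeword receives total weight $1$, and every spare word with $h\pm1$ ones receives at most $r^{\pm1}$. Indeed, we can then multiply these weights by $r^h$, do the same for every shape, and make up the remaining deficits in (\ref{eq:cover}) with patterns of type~1.

If $J_i\le1/r$ for some $i$, give weight $1$ to all leaks in row 5 of that group, and weight $0$ to all other starred patterns. This works by (L). If $J_i\le r$ for some $i$, use row 6 in the same way. So assume that $1/J_i\le\min\{r,1/r\}$ for all $i$.

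Put $\theta=k/(U_k/r+V_kr)\le1$. Let $Z$ be the set of low and high nodes reachable from the root of level $k$. For $z\in Z$, put $t_z=\theta/(kr)$ if $z$ is low and $t_z=\theta r/k$ if $z$ is high. Then $\sum_{z\in Z}t_z=1$. For each $z\in Z$ choose a simple path from the root to $z$. Let $\mathcal M_z$ consist of the links $\{x^+,y^-\}$ for the arcs $x\to y$ of this path, and the links $\{x^+,x^-\}$ for the nodes $x$ of level $k$ off the path. Every port of level $k$ lies in exactly one link of $\mathcal M_z$, except for $z^+$, which lies in none.

For a link $e$ put
$$
F(e)=\sum_{z\in Z:\ e\in\mathcal M_z}t_z\ \le\ 1.
$$
Give each square of $e$ the weight $F(e)/J_i$, where $i$ is the bit in which the ports of $e$ differ. Give each exit from a codeword of $z^+$, $z\in Z$, the weight $t_z$. Give all other starred patterns weight $0$.

By (S), a codeword of $z^+$ with $z\in Z$ receives $1-t_z$ from squares, and it receives $t_z$ from its exit. Every other codeword receives $1$ from squares. A spare word of a square receives at most $1/J_i\le\min\{r,1/r\}$. By (E), a spare word of an exit from $z^+$, $z\in Z$, receives $kt_z$, which is at most $1/r$ for low $z$ and at most $r$ for high $z$. This proves (ii).

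\smallskip
{\em Proof of (iii).} Fix $k$ and $J\in\N$, and consider the shape $(J,\dots,J)$ of level $k$. Let $R$ be the set of nodes reachable from the root, including the root itself. Define a function $f$ on the free words of length $8mJ$ as follows, using only codewords and patterns of this shape:
\begin{itemize}
\item $f=-1$ on the codewords of $x^+$, for $x\in R$;
\item $f=1$ on the codewords of $x^-$, for $x\in R$ other than the root;
\item $f=1$ on the spare words of leaks and exits from codewords of $x^+$, for $x\in R$;
\item $f=0$ on all other words.
\end{itemize}
We claim that $\sum_{u\in c}f(u)\ge0$ for every $c\in\Lang$ of this length. A pattern has at most one completion with $f=-1$, namely a codeword of $x^+$ with $x\in R$, and a pattern of type~1 has none. If a leak or an exit has such a completion, then its spare word has $f=1$. If a square has one, then its other codeword belongs to $y^-$, where $y=x$ or $x\to y$ is an arc. In both cases $y\in R$, so this codeword has $f=1$. The claim follows.

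Multiplying (\ref{eq:cover}) by $f(u)$ and summing over $u$ now gives $\sum_uf(u)r^{\wt(u)}\ge0$. By (E), each reachable low or high node accounts for $M/k$ spare words of exits. By (L), each $x\in R$ accounts for $mM/J$ spare words of leaks in row 5, and for as many in row 6. After division by $Mr^h$, the inequality reads
$$
-|R|+(|R|-1)+\frac{U_k/r+V_kr}{k}+\frac{|R|\,m}{J}\Big(r+\frac1r\Big)\ \ge\ 0.
$$
The set $R$ is finite and does not depend on $J$. Letting $J\to\infty$ gives (\ref{eq:ineq}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:upper}]
The output is a letter-by-letter function of the path and of an independent i.i.d.\ sequence of uniform variables. The product of an ergodic process and an i.i.d.\ process is ergodic, so an ergodic path has an ergodic output. Decomposing the law of the path into ergodic components therefore gives $W_\rho(H(G))=1$ for all $\rho\in\S(G)$.

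Call a random path {\em periodic} if it repeats a closed walk from a uniformly chosen starting position. Such paths are stationary and ergodic. They are also weakly dense among stationary paths. Indeed, approximate the law of the first $n$ edges by a rational one, list the paths of length $n$ with the corresponding multiplicities, join them into a closed walk by connecting paths of fewer than $v$ edges, and let $n\to\infty$. Hence $\cl H(G)=\S(G)$.

If $\beta_p\in\S(G)$, then the hypotheses intersect and $N_G(p)=\infty$. Otherwise $\Delta>0$ by compactness. Suppose first that the sample comes from the alternative, and condition on the first $n$ edges of the path. Complete them to a closed walk by adding fewer than $v$ edges, and let $\rho'\in H(G)$ be the output of the corresponding periodic path.

Let $B$ be a word of length $l\le n/2$. The number $\rho'(B)$ is the average probability of $B$ over all starting positions in the closed walk. The conditional mean of $\nu(X_{1..n},B)$ is the same average with at most $v+l$ positions omitted. Disjoint windows are conditionally independent, so the conditional variance is at most $(2l-1)/(4(n-l+1))\le l/n$. Therefore
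$$
\mathbb E|\nu(X_{1..n},B)-\rho'(B)|\le\frac{v+l}{n}+\sqrt{\frac ln}.
$$
For $l>n/2$ this holds as well, since the right-hand side exceeds $1$. As $\sum_i2^{-i}|B_i|\le2$, Jensen's inequality and the assumption on $n$ give
$$
\mathbb E\,\hat d(X_{1..n},\rho')\le(v+2)/n+\sqrt{2/n}\le\Delta/4.
$$
Changing one letter changes $\nu(X_{1..n},B)$ by at most $2|B|/n$, and so changes $\hat d(X_{1..n},\rho')$ by at most $4/n$. By the bounded differences inequality \cite{McDiarmid:89}, a function of $n$ independent variables with differences at most $c$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nc^2))$. Hence $\hat d(X_{1..n},\rho')<\Delta/2$, except with probability $\exp(-n\Delta^2/128)$ at most. On this event $\hat d(X_{1..n},\beta_p)>\Delta/2$ by the triangle inequality, and the test is correct.

Under the null, the same argument with $\rho'=\beta_p$ gives, with the same probability, $\hat d(X_{1..n},\beta_p)<\Delta/2<\hat d(X_{1..n},H(G))$.
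\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A distribution on paths of $n+1$ edges comes from a stationary path if and only if its first $n$ edges and its last $n$ edges have the same law; in that case it extends as a Markov chain of order $n$. So, for $T\subset A^n$, the number
$$
\inf_{\rho\in H(G)}\rho(T)=\min_{\rho\in\S(G)}\rho(T)
$$
is the value of a rational linear program. List $(a,b,n)$ whenever $[a,b]\subset I$ and, for some $T\subset A^n$, this value exceeds $2/3$ while the polynomial $p\mapsto\beta_p(T)$ stays below $1/3$ on $[a,b]$. These conditions are decidable, and the list defines $N_G$ on $I$. This proves the first statement.

For the converse, Lemma~\ref{th:routine}(ii) and Proposition~\ref{th:upper} allow us to assume that $(q_0,q_1,q_2)=(0,q,1)$. Replace each listed interval by all its rational subintervals whose closures lie in $(0,1)$, and apply the increasing bijection $r:(0,1)\to(0,\infty)$. We obtain a Turing machine that prints, in binary, triples $(a_i,b_i,n_i)$, $i=0,1,\dots$, with $0<a_i<b_i$ rational, such that
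$$
N(p)=\min\{n_i:\ a_i<r(p)<b_i\}.
$$

Given $k\ge2$, let $i$ be the exponent of $2$ in $k$, and run this machine for $k$ steps. If triple number $i$ has been printed by then and $k\ge n_i+11$, put
$$
U_k=\Big\lceil\frac{k\,a_ib_i}{a_i+b_i}\Big\rceil,\qquad V_k=\Big\lceil\frac{k}{a_i+b_i}\Big\rceil.
$$
Otherwise put $U_k=V_k=k$. All the numbers involved have $O(k)$ digits, so the computation takes space $O(k)$, with a constant computable from the machine. Let $\Lang$ be given by Lemma~\ref{th:gadget}, and $G$ by Lemma~\ref{th:cover}.

Fix $p\in(0,1)$ and let $r=r(p)$. In the second case of the definition, (\ref{eq:ineq}) holds because $r+1/r\ge2$. In the first case,
\begin{equation}\label{eq:quad}
U_k/r+V_kr-k=k\,\frac{(r-a_i)(r-b_i)}{(a_i+b_i)\,r}+\xi_k,\qquad 0\le\xi_k\le r+1/r.
\end{equation}
So (\ref{eq:ineq}) can fail only if $a_i<r<b_i$, and then $N(p)\le n_i\le k-11$. We conclude that
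\begin{equation}\label{eq:range}
\text{inequality (\ref{eq:ineq}) holds for all $k$ with }2\le k\le N(p)+10.
\end{equation}

If $N(p)=\infty$, then every length is $r$-covered, by (\ref{eq:range}) and Lemma~\ref{th:gadget}(i),(ii). Lemma~\ref{th:cover}(ii), with $\delta=0$, gives $\beta_p\in\S(G)$. If $N(p)<\infty$, choose $i$ with $a_i<r<b_i$. For all large odd multiples $k$ of $2^i$, the first case of the definition applies and the right-hand side of (\ref{eq:quad}) is negative. By Lemma~\ref{th:gadget}(iii) some length is not $r$-covered, and by Lemma~\ref{th:cover}(i) we have $\beta_p\notin\S(G)$. Together with Proposition~\ref{th:upper}, this proves (a).

Now let $n\le N(p)$. By (\ref{eq:range}) and Lemma~\ref{th:gadget}, every uncovered length has the form $8L$ with $L\ge n+11$. The number $\delta$ of Lemma~\ref{th:cover}(ii) therefore satisfies
$$
n\delta\le n\sum_{L\ge n+11}8L\,2^{-L}=n(n+12)\,2^{-n-7}\le\frac7{128}<\frac1{16},
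$$
which proves (b). Finally, if $N_G(p)$ were equal to such an $n$, some $T\subset A^n$ would have $\beta_p(T)<1/3$ and $\rho(T)>2/3$ for all $\rho\in\S(G)$, contradicting (b). Hence $N_G(p)\ge N(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:padded}]
Take the graph $G$ constructed above, with labels $0,\frac12,1$, for the constant function $N$ equal to the running time of a Turing machine. If the machine halts, a uniformly consistent test against $H(G)$ exists, and it also serves against $H^+(G)$.

Since $1^j\in\Lang$ for all $j$, the graph has a cycle with all labels $1$, so $\beta_1\in\S(G)$. For $n\le N$ take $\rho$ from Theorem~\ref{th:main}(b) with $p=1/2$, and put $\rho'=\frac23\rho+\frac13\beta_1\in\S(G)$. Then
$$
\rho'(X_1=1)\ge\tfrac23\cdot\tfrac7{16}+\tfrac13=\tfrac58>\tfrac35.
$$
As $H(G)$ is dense in $\S(G)$, it follows that $\rho'\in\cl H^+(G)$. If $T\subset A^n$ has $\beta_{1/2}(T)<1/3$, then
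$$
\sup_{\mu\in H^+(G)}\mu(A^n\setminus T)\ge\rho'(A^n\setminus T)\ge\tfrac23\big(\tfrac23-\tfrac1{16}\big)>\tfrac13.
$$
So $n(\{\beta_{1/2}\},H^+(G))\ge N$. Thus a uniformly consistent test exists if and only if the machine halts, and in that case the sample complexity is at least the running time. Both claims follow as in Corollary~\ref{th:fair}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:two}]
By Lemma~\ref{th:routine}(ii) we may assume that the labels are $0$ and $1$, so that the output is the sequence of labels. If some binary word labels no path, then $\beta_p\notin\S(G)$ for all $0<p<1$. Otherwise, by compactness, every infinite binary sequence labels a path. Choose the lexicographically first such path for a sequence with law $\beta_p$. Lemma~\ref{th:routine}(i), with $\delta=0$, gives $\beta_p\in\S(G)$. Whether every word labels a path is decided by the subset construction for finite automata. Proposition~\ref{th:upper} completes the proof.
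\end{proof}

\end{document}
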